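# Factorization of Discrete Distributions without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Geiger, Meek, and Sturmfels which characterizes the discrete distributions that factor according to an exponential model. The parameters are chosen one at a time, and no theorem of linear algebra is used. We also prove their characterization of the limits of such distributions, without facial sets or Farkas' lemma.

## 1 Introduction

In this paper we reprove two results of Geiger, Meek, and Sturmfels (2002) on discrete exponential models, a class that contains the log-linear and undirected graphical models. Their main result, the *Factorization Theorem*, says that a distribution factors exactly when it satisfies certain binomial equations and its support obeys a combinatorial condition. It extends the Hammersley-Clifford Theorem (e.g., Lauritzen 1996) to distributions with zeros. Their *Limit Factorization Theorem* says that the binomial equations alone describe the limits of distributions that factor.

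Full proofs appeared in Geiger, Meek, and Sturmfels (2006), and the simplest version known to us is that of Rauh, Kahle, and Ay (2011). These proofs appeal to duality twice. To find the parameters, one takes logarithms and quotes the solvability criterion for linear equations. To treat limits, one also shows that the support corresponds to a face of a polytope. We replace the first appeal by an extension step of the kind used for divisible groups by Baer (1940). We replace the second by the likelihood equations of Birch (1963) and a comparison of signs.

Section 2 fixes the notation. Section 3 proves the Factorization Theorem, and Section 4, which does not depend on it, proves the Limit Factorization Theorem. Section 5 compares the arguments with the earlier ones and records the origin of their ingredients.

## 2 Technical Background

Let $\mathbf N$ denote the non-negative integers. A model on the states $\{1,\ldots,m\}$ is given by a $d\times m$ matrix $A=(a_{ij})$ with nonzero columns $a_1,\ldots,a_m\in\mathbf N^d$. We do not assume that the column sums are equal. We write $x^u=\prod_k x_k^{u_k}$, with $0^0=1$, and set

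$$\phi_A(t)=(t^{a_1},\ldots,t^{a_m}),\qquad t\in\mathbf R^d_{\ge0}.$$

A probability distribution $P=(p_1,\ldots,p_m)$ *factors according to* $A$ if $P=\phi_A(t)$ for some such $t$.

Two conditions enter the theorems. The first is membership in the *non-negative toric variety* $X_A^{\ge0}$, which consists of the vectors $x\in\mathbf R^m_{\ge0}$ such that

$$x^u=x^v\quad\text{for all } u,v\in\mathbf N^m \text{ with } Au=Av. \tag{1}$$

Since $\phi_A(t)^u=t^{Au}$, we have

$$\mathrm{image}(\phi_A)\subseteq X_A^{\ge0}. \tag{2}$$

The second condition concerns the *support* $\mathrm{supp}(x)=\{k:x_k\neq0\}$. For a set $F$ of states, let $U(F)=\bigcup_{j\in F}\mathrm{supp}(a_j)$ index the parameters used by those states. The set $F$ is *nice* if $\mathrm{supp}(a_j)\subseteq U(F)$ holds only for $j\in F$.

**Example 1** *For the columns $(1,0),(1,1),(1,2)$ we have $\phi_A(t)=(t_1,t_1t_2,t_1t_2^2)$. The nonempty nice sets are $\{1\}$ and $\{1,2,3\}$. The distribution $(0,0,1)$ is the limit of $\phi_A(\varepsilon^2,1/\varepsilon)$ as $\varepsilon\to0$, so it lies in $X_A^{\ge0}$, but it does not factor.*

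## 3 Distributions that Factor

The idea is to treat the parameters as additional states, whose columns are the unit vectors $e_1,\ldots,e_d$. The desired equation $p_j=t^{a_j}$ is then just another equation of the type (1). It therefore suffices to add states one at a time while keeping all such equations true.

Consider a finite list of vectors $b_k\in\mathbf Q^d$, each carrying a real *weight* $x_k>0$. Call the list *consistent* if, for all rational numbers $w_k$,

$$\sum_k w_kb_k=0\quad\text{implies}\quad x^w=1.$$

**Lemma 1** *Any vector $b\in\mathbf Q^d$ can be appended to a consistent list, with a suitable weight, so that the list remains consistent.*

*Proof:* If $b$ is not a rational combination of the $b_k$, then $b$ has coefficient zero in every relation, and the weight $1$ will do. If $b=\sum_k c_kb_k$ with rational $c_k$, give $b$ the weight $y=x^c$. A relation $rb+\sum_k w_kb_k=0$ then reads $\sum_k(rc_k+w_k)b_k=0$, so $y^rx^w=x^{rc+w}=1$. //

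**Theorem 2 (Factorization Theorem)** *The probability distributions that factor according to $A$ are exactly those that lie in $X_A^{\ge0}$ and have nice support.*

*Proof:* Let $P$ be a distribution with support $F$. If $P=\phi_A(t)$, then $P\in X_A^{\ge0}$ by (2). Moreover $t_i>0$ for all $i\in U(F)$, so $\mathrm{supp}(a_j)\subseteq U(F)$ forces $p_j>0$. Thus $F$ is nice.

Conversely, let $P\in X_A^{\ge0}$ and let $F$ be nice. The columns $a_j$, $j\in F$, with weights $p_j$ form a consistent list. Indeed, given a rational relation $\sum_{j\in F}w_ja_j=0$, write $nw=u-v$ with $n$ a positive integer and $u,v\in\mathbf N^m$ supported in $F$. Then $\prod_{j\in F}p_j^{w_j}=(P^u/P^v)^{1/n}=1$ by (1).

Append $e_1,\ldots,e_d$ by Lemma 1, and call their weights $t_1,\ldots,t_d$. The relation $a_j-\sum_i a_{ij}e_i=0$ gives

$$p_j=t^{a_j}\qquad\text{for } j\in F.$$

Now reset $t_i$ to $0$ for every $i\notin U(F)$. These parameters do not occur in the displayed equations. Since $F$ is nice, one of them occurs in $t^{a_j}$ for each $j\notin F$, and there $t^{a_j}=0=p_j$. Hence $P=\phi_A(t)$. //

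The proof is constructive. Each nonzero parameter is a product of rational powers of the nonzero probabilities, with exponents that depend only on $A$ and $F$.

**Example 2** *The independence model for two binary variables has columns $a_{00}=e_1+e_3$, $a_{01}=e_1+e_4$, $a_{10}=e_2+e_3$ and $a_{11}=e_2+e_4$. Let $P\in X_A^{\ge0}$ be strictly positive. The vector $e_1$ is not a combination of the columns, so $t_1=1$. The expressions $e_2=a_{10}-a_{00}+e_1$, $e_3=a_{00}-e_1$ and $e_4=a_{01}-e_1$ then give $t_2=p_{10}/p_{00}$, $t_3=p_{00}$ and $t_4=p_{01}$.*

## 4 Limits of Distributions that Factor

Let $C$ be the closure of $\mathrm{image}(\phi_A)$ in $\mathbf R^m$. Since $X_A^{\ge0}$ is closed, (2) gives $C\subseteq X_A^{\ge0}$. For the reverse inclusion, we show that a point $P$ of $X_A^{\ge0}$ is determined by $AP$, and that some point of $C$ has the same image under $A$.

**Lemma 3** *If $P,Q\in X_A^{\ge0}$ and $AP=AQ$, then $P=Q$.*

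*Proof:* The vector $P-Q$ solves the linear system

$$Aw=0,\qquad w_j=0\ \text{ for all $j$ with } p_j=q_j.$$

The coefficients are integers, so the solution space has a rational basis and the rational solutions are dense in it. Choose one near $P-Q$ and clear denominators. This gives an integer solution $w$ with the same sign as $P-Q$ in every coordinate.

Let $u$ and $v$ be the positive and negative parts of $w$. Then $Au=Av$, while $p_j>q_j\ge0$ on $\mathrm{supp}(u)$ and $q_j>p_j\ge0$ on $\mathrm{supp}(v)$. By (1),

$$P^u\ \ge\ Q^u\ =\ Q^v\ \ge\ P^v\ =\ P^u.$$

The first inequality is strict unless $u=0$, and the second is strict unless $v=0$. Hence $w=0$, and so $P=Q$. //

**Lemma 4** *For every $P\in\mathbf R^m_{\ge0}$ there is a $Q\in C$ with $AQ=AP$.*

*Proof:* Consider the Poisson likelihood $L(x)=\prod_j x_j^{p_j}e^{-x_j}$. Each factor is continuous and bounded on $[0,\infty)$ and tends to $0$ at infinity. The closed set $C$ contains $(1,\ldots,1)$, where $L$ is positive. Hence $L$ attains a positive maximum over $C$ at some point $Q$.

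Fix $i$, and for $s>0$ let $Q(s)$ have coordinates $s^{a_{ij}}q_j$. On $\mathrm{image}(\phi_A)$ this rescaling replaces $t_i$ by $st_i$, so by continuity $Q(s)\in C$. Therefore

$$\log\frac{L(Q(s))}{L(Q)}=\sum_j\big(a_{ij}p_j\log s-(s^{a_{ij}}-1)q_j\big)$$

is maximal at $s=1$. Its derivative there, $\sum_j a_{ij}(p_j-q_j)$, must vanish. //

**Theorem 5 (Limit Factorization Theorem)** *The limits of probability distributions that factor according to $A$ are exactly the probability distributions in $X_A^{\ge0}$.*

*Proof:* Every such limit is a distribution in $C\subseteq X_A^{\ge0}$. Conversely, let $P\in X_A^{\ge0}$ be a distribution. The point $Q\in C$ of Lemma 4 equals $P$ by Lemma 3, so $P=\lim_n\phi_A(t^{(n)})$ for some parameters $t^{(n)}$.

It remains to normalize. The coordinate sum $\sigma_n$ of $\phi_A(t^{(n)})$ tends to $1$, and we may assume it is positive. Replacing $t^{(n)}$ by $st^{(n)}$ multiplies the $j$-th coordinate by $s^{k_j}$, where $k_j=\sum_i a_{ij}\ge1$. The new sum is thus at most $s\sigma_n$ for $s\le1$ and at least $s\sigma_n$ for $s\ge1$, so it equals $1$ for some $s_n$ between $1$ and $1/\sigma_n$. Since $s_n\to1$, the distributions $\phi_A(s_nt^{(n)})$ converge to $P$. //

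Theorems 2 and 5 are Theorems 3 and 4 of Geiger, Meek, and Sturmfels (2002). Their Theorems 5 and 6 restate them in terms of the *toric ideal* $I_A$, which is generated by the binomials $x^u-x^v$ in (1). These versions follow at once, because any two generating sets of an ideal have the same common zeros.

## 5 The Earlier Proofs

The earlier proof of Theorem 2 passes to the linear system $\langle\theta,a_j\rangle=\log p_j$, $j\in F$. If this system had no solution, the solvability criterion would supply a real relation among the $a_j$ which the numbers $\log p_j$ violate. Rationality of the kernel allows this relation to be taken integral, contradicting (1). The same logarithmic route is used by Kahle and Sullivant (2024, Proposition 5.7).

That proof is already short, and our gain lies in what is assumed rather than in length. For strictly positive $P$ the theorem is essentially the solvability criterion written multiplicatively, so the earlier proof quotes its central step. Section 3 replaces that step by Lemma 1, whose proof is a substitution. It needs no logarithms, bases or orthogonal complements, and no passage from real relations to integer ones. The necessity argument and the final resetting of parameters are the same as in the original.

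For Theorem 5 the saving is larger. The earlier proofs first show that the support $F$ of a point of $X_A^{\ge0}$ is *facial*, meaning that some linear functional vanishes on the columns in $F$ and is positive on the others. Geiger, Meek, and Sturmfels (2006) use Farkas' lemma for this, and Rauh, Kahle, and Ay (2011, Lemma 7) use relative interiors of faces. Both then solve the logarithmic system on $F$ and send the parameters to infinity in the direction of the functional. Section 4 has none of these three steps and never examines the support of $P$. It uses only the density of rational solutions and elementary calculus.

**Remark.** The ingredients are classical.

- Lemma 1 is the usual step for extending a linear map, or a homomorphism into a divisible group (Baer 1940). Extensions of multiplicative functions with zeros were studied by Ross (1959), and Lauritzen (1975) described exponential models through homomorphisms on the semigroup of sufficient statistics. Monomial formulas for positive solutions of binomial systems appear in Müller and Regensburger (2014, Proposition 3).
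- Lemma 4 is the existence half of Birch's theorem for extended models (Birch 1963; Barndorff-Nielsen 1978; Lauritzen 1996), with its usual proof by maximum likelihood.
- The statement of Lemma 3 is the injectivity of the moment map (e.g., Fulton 1993, Section 4.2). Sign vectors are a standard tool for such injectivity results on strictly positive vectors (Müller et al. 2016).

We claim only the arrangement of these ideas into proofs of the two theorems, which we have not seen elsewhere. In particular, the sign comparison works directly on the binomials, even when coordinates vanish, so it can be used before $X_A^{\ge0}$ is known to be the closure of the model.
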